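\documentclass[leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ab}{\mathbf{A}}\newcommand{\Bb}{\mathbf{B}}\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Db}{\mathbf{D}}\newcommand{\Eb}{\mathbf{E}}\newcommand{\Fb}{\mathbf{F}}
\newcommand{\Gb}{\mathbf{G}}\newcommand{\Hb}{\mathbf{H}}\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Jb}{\mathbf{J}}\newcommand{\Nb}{\mathbf{N}}\newcommand{\Ob}{\mathbf{O}}
\newcommand{\Pb}{\mathbf{P}}\newcommand{\Qb}{\mathbf{Q}}\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Sm}{\mathbf{S}}\newcommand{\Tb}{\mathbf{T}}\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}\newcommand{\Wb}{\mathbf{W}}\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Yb}{\mathbf{Y}}\newcommand{\Pib}{\boldsymbol{\Pi}}
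\newcommand{\xb}{\mathbf{x}}\newcommand{\zb}{\mathbf{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nrm}[1]{\|#1\|_2}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\fe}{fe}\DeclareMathOperator{\be}{be}

\title{A Note on the Rank of Stable Updates of an Approximate Inverse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\Bb=\Ab+\Ub\Vb^T$ be a rank-$k$ update and let $\Xb$ approximate $\Ab^{-1}$. The Sherman-Morrison-Woodbury formula corrects $\Xb$ by a matrix of rank $k$. It preserves the backward error of $\Xb$ but can amplify the forward error. We determine how well \emph{any} correction of rank $r$ can preserve both. Errors are absolute, small, and measured in the two-norm, and we take the worst case over all updates and all $\Ab$ with condition number at most $\kappa$. The amplification is unbounded if $r<3k$. If $r=(d+1)k$ with $d\ge2$ even, it is exactly the oscillation ratio of Zolotarev's rational function of degree $d$, which is about $\kappa^{1/d}$. This gives the rank needed for any prescribed amplification to within $k$. For amplification $1+\delta$ the rank is $(2/\pi^2+o(1))\,k\ln\kappa\,\ln(1/\delta)$ as $\kappa\to\infty$ and $\delta\to0$. The same asymptotic lower bound holds when $\Ab$ and $\Bb$ are both positive definite with condition number at most $\kappa$. The matching upper bound is an existence result in exact arithmetic, and it holds without further loss along any sequence of updates.
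\end{abstract}

\section{Introduction}

The Sherman-Morrison-Woodbury (SMW) formula turns a low-rank change of a matrix into a low-rank change of its inverse. If $\Ab\in\R^{n\times n}$ and $\Bb=\Ab+\Ub\Vb^T$ are invertible, with $\Ub,\Vb\in\R^{n\times k}$, then
\[
\Bb^{-1}=\Ab^{-1}-\Ab^{-1}\Ub(\Ib+\Vb^T\Ab^{-1}\Ub)^{-1}\Vb^T\Ab^{-1}.
\]
Its many applications~\cite{hager,gpv} rest on the low rank of this correction.

In practice one holds only an approximation $\Xb$ of $\Ab^{-1}$, whose \emph{forward} and \emph{backward} errors are
\[
\fe_{\Ab}(\Xb)=\nrm{\Xb-\Ab^{-1}},\qquad \be_{\Ab}(\Xb)=\nrm{\Xb^{-1}-\Ab}.
\]
Ma, Boutsikas, Ghadiri and Drineas~\cite{mbgd} bounded both errors after the SMW formula is applied to $\Xb$. The two behave differently even when the $k\times k$ capacitance matrix $\Ib+\Vb^T\Xb\Ub$ is inverted exactly. The output is then $(\Xb^{-1}+\Ub\Vb^T)^{-1}$, so the backward error is unchanged. Their forward bound, however, multiplies the initial error by a factor of order $(1+\lambda\alpha\nrm{\Ab^{-1}})^2$, where $\lambda=\nrm{\Ub}\nrm{\Vb}$ and $\alpha=\nrm{(\Ib+\Vb^T\Ab^{-1}\Ub)^{-1}}$. This factor is a constant for small updates. They ask whether better bounds are possible for large updates and for repeated updates.

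We determine how far such bounds can be improved when the formula itself may be replaced by any other low-rank correction. Either error alone is easy to control: SMW preserves the backward error, and $\Xb+(\Bb^{-1}-\Ab^{-1})$ preserves the forward error. Both are corrections of rank at most $k$. The question is whether one correction can do both:
\begin{itemize}
\item Upper bound (Theorem~\ref{thm:upper}): What rank suffices to keep both errors nearly unchanged?
\item Lower bounds (Theorems~\ref{thm:lower} and~\ref{thm:spd}): What rank is necessary, however the correction is computed?
\end{itemize}

\begin{definition}
For $\kappa>1$ and integers $k\ge1$, $r\ge0$, the \emph{optimal amplification} $\Gamma(\kappa,k,r)$ is the infimum of all $c$ with the following property. Let $n$ be arbitrary, let $\Ab\in\R^{n\times n}$ have condition number at most $\kappa$, and let $\Bb=\Ab+\Ub\Vb^T$ be invertible, with $\Ub,\Vb\in\R^{n\times k}$. Then for every $\Xb$ sufficiently close to $\Ab^{-1}$ (depending on $\Ab,\Ub,\Vb,c$) there is a matrix $\Yb$ with
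\[
\rank(\Yb-\Xb)\le r,\qquad \fe_{\Bb}(\Yb)\le c\,\fe_{\Ab}(\Xb),\qquad \be_{\Bb}(\Yb)\le c\,\be_{\Ab}(\Xb).
\]
\end{definition}

The answer comes from approximation theory. Let $\zeta_d(\kappa)$ be the ratio of the maximum to the minimum on $[1,\kappa]$ of the best rational approximation of degree $d$ to the sign function on $[-\kappa,-1]\cup[1,\kappa]$. It satisfies $\kappa^{1/d}/4<\zeta_d(\kappa)<(4\kappa)^{1/d}$. We prove (see Corollary~\ref{cor:exact} for all values of $r$) that
\begin{equation}\label{eq:main}
\Gamma(\kappa,k,r)=\infty\ \text{ for } r<3k,\qquad\quad
\Gamma\bigl(\kappa,k,(d+1)k\bigr)=\zeta_d(\kappa)\ \text{ for } d=2,4,6,\dots
\end{equation}
For example, $\Gamma(\kappa,k,3k)=(\kappa^{1/2}+\kappa^{-1/2})/2$. Thus every formula whose correction has rank $O(k)$ loses a power of $\kappa$ in one of the two errors on some input. Eqn.~(\ref{eq:main}) also yields the least rank that achieves amplification $1+\delta$ (see Corollary~\ref{cor:rank} for a version that is accurate to within $k$). As $\kappa\to\infty$ and $\delta\to0$, this rank is
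\begin{equation}\label{eq:rank}
\Bigl(\frac{2}{\pi^2}+o(1)\Bigr)\,k\,\ln\kappa\,\ln\frac1\delta .
\end{equation}

The examples behind eqn.~(\ref{eq:main}) use updates of large norm, but the obstruction does not depend on this. Theorem~\ref{thm:spd} gives positive definite $\Ab$ and $\Bb$, with $\nrm{\Bb}=\nrm{\Ab}$ and $\nrm{\Bb^{-1}}\le\nrm{\Ab^{-1}}$, for which the rank in eqn.~(\ref{eq:rank}) is still necessary. That bound therefore applies to relative errors as well. In the other direction, the factor $\zeta_d(\kappa)$ does not compound: it is paid only once over an arbitrarily long sequence of updates. This upper bound uses exact operations with $\Ab$. Its role is to show that the lower bounds are sharp, and we make no claim about its running time.

Section~\ref{sec:background} fixes notation and discusses earlier work. Section~\ref{sec:bounds} contains the bounds and their proofs. Section~\ref{sec:numbers} lists some values of $\Gamma$, and Section~\ref{sec:future} describes what remains open.

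\section{Background}\label{sec:background}

\subsection{Notation}
All matrices are real. Bold letters denote matrices and vectors, $\nrm{\cdot}$ is the spectral norm, and $\kappa(\Ab)=\nrm{\Ab}\nrm{\Ab^{-1}}$. We write $\oplus$ for the direct sum, $\otimes$ for the Kronecker product, and $\preceq$ for the semidefinite order. Positive definite matrices are symmetric. The backward error of a singular matrix is $\infty$. Throughout, $\kappa>1$ and $\rho=\sqrt\kappa$.

Let $K(x)$ be the complete elliptic integral of the first kind with modulus $x$, and let $\mu(x)=\frac\pi2K(\sqrt{1-x^2})/K(x)$. The function $\mu$ decreases from $\infty$ to $0$ on $(0,1)$ and satisfies~\cite[Ch.~5]{avv}
\begin{equation}\label{eq:mu}
\ln\frac1x<\mu(x)<\ln\frac4x,\qquad
\mu\Bigl(\frac{2\sqrt x}{1+x}\Bigr)=\frac{\mu(x)}2,\qquad
\mu(x)\,\mu\Bigl(\frac{1-x}{1+x}\Bigr)=\frac{\pi^2}2 .
\end{equation}
For an integer $d\ge1$, the number $\zeta_d=\zeta_d(\kappa)>1$ is given by
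\begin{equation}\label{eq:zeta}
\mu(1/\zeta_d)=\mu(1/\kappa)/d .
\end{equation}
The bounds on $\zeta_d$ quoted in the introduction follow from the first part of eqn.~(\ref{eq:mu}).

\subsection{Prior Work}
Yip~\cite{yip} bounded the condition number of the capacitance matrix. Ghadiri, Peng and Vempala~\cite{gpv} used the two errors defined above and showed that backward errors accumulate only additively under repeated SMW updates. Ma \textit{et al.}~\cite{mbgd} sharpened their backward bound and added a forward bound. Write $\epsilon_1=\fe_{\Ab}(\Xb)$ and suppose that the capacitance matrix is inverted exactly. For $2\lambda\le\sigma_{\min}(\Ab)\le1$ and small $\epsilon_1$, their results for the SMW output $\Yb$ read
\begin{equation}\label{eq:mbgd}
\fe_{\Bb}(\Yb)\le12\,\epsilon_1,\qquad \be_{\Bb}(\Yb)\le2\,\epsilon_1\nrm{\Ab}^2 .
\end{equation}
More recently, Hashemi and Nakatsukasa~\cite{hn1,hn2} analyzed the rank-one formula as a floating-point solver for a single linear system and proposed two ways to stabilize it. All of these papers study particular formulas. We know of no earlier lower bound that applies to every low-rank correction of an approximate inverse.

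Our tools have the following sources. Bernstein and Van Loan~\cite{bvl} showed that a rational function of degree $q$ turns a rank-one update into a correction of rank at most $q$. Zolotarev's functions were used for low-rank updates of matrix functions by Beckermann \textit{et al.}~\cite{bcks}, and Zolotarev numbers were used for updates of the square root by Shmueli, Drineas and Avron~\cite{sda}. Our upper bound applies this idea to an auxiliary square root. Our lower bounds use a strict form of Heinz's inequality (Lemma~\ref{lem:heinz}). Steinerberger~\cite{steinerberger} showed that, after normalization, equality in Heinz's inequality forces a common eigenvalue, and he gave quantitative refinements. We obtain an explicit gain when the spectra lie at Zolotarev's alternation points. Finally, it is known in interpolation theory that a subspace of codimension one can be badly placed with respect to a pair of norms~\cite{ik}. Our examples are finite-dimensional relatives of that phenomenon.

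\subsection{Four lemmas from prior work}
The first lemma is Zolotarev's solution of his fourth problem, rescaled to $[1/\rho,\rho]$. See~\cite[Sections 50--51]{akhiezer} or~\cite[Section 2]{gn}.

\begin{lemma}\label{lem:zolo}
Let $d\ge1$. There are numbers $C>0$, $0=p_0<p_1<\dots<p_{d-1}$ and $1/\rho=x_0<x_1<\dots<x_d=\rho$, with $x_lx_{d-l}=1$, such that the functions
\[
f(y)=C\,\frac{\prod_{l\ \mathrm{even}}(y+p_l)}{\prod_{l\ \mathrm{odd}}(y+p_l)},\qquad \phi(x)=\frac{f(x^2)}{x}
\]
satisfy $1\le\phi\le\zeta_d$ on $[1/\rho,\rho]$, $\phi(x_l)=1$ for even $l$, and $\phi(x_l)=\zeta_d$ for odd $l$.
\end{lemma}

Explicitly, $x_l=\rho^{-1}/\operatorname{dn}(v_l)$ and $p_l=\rho^{-2}\operatorname{sn}^2(v_l)/\operatorname{cn}^2(v_l)$, where the Jacobi functions have modulus $\ell'=\sqrt{1-\kappa^{-2}}$ and $v_l=lK(\ell')/d$. We call $x_l$ an \emph{even} or \emph{odd node} according to the parity of $l$. Note that $\phi$ is rational with $\phi(0)=0$.

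The zeros and poles of $f$ interlace. Hence both $f$ and $g(y)=y/f(y)$ have the form
\begin{equation}\label{eq:cone}
h(y)=wy+\sum_{l=0}^{d-1}\frac{w_l\,y}{y+p_l},\qquad w,w_l\ge0 .
\end{equation}
When $d$ is even, the expansion of $f$ contains only the $d/2$ terms with odd $l$. (See Appendix~\ref{app:cone} for details.)

The second lemma is the converse of Cauchy's interlacing theorem~\cite[Section 4.3]{hj}.

\begin{lemma}\label{lem:interlace}
Let $\Db=\diag(a_1,\dots,a_q)$ and $a_1<b_1<a_2<\dots<b_{q-1}<a_q$.
\begin{enumerate}
\item[(a)] There is a unit vector $\mathbf v$ such that $\Qb^T\Db\Qb$ has eigenvalues $b_1,\dots,b_{q-1}$, where the columns of $\Qb$ are an orthonormal basis of $\mathbf v^\perp$.
\item[(b)] For any $b_q>a_q$ there is a vector $\mathbf w$ such that $\Db+\mathbf w\mathbf w^T$ has eigenvalues $b_1,\dots,b_q$.
\end{enumerate}
\end{lemma}

The third lemma is the easy direction of the interpolation theorem for quadratic norms~\cite{fl,donoghue}.

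\begin{lemma}\label{lem:interp}
Let $\Tb_1,\Tb_2$ be positive definite, let $\gamma=\max\{\nrm{\Hb},\nrm{\Tb_1\Hb\Tb_2^{-1}}\}$, and let $h$ have the form of eqn.~(\ref{eq:cone}). Then $\Hb^Th(\Tb_1^2)\Hb\preceq\gamma^2h(\Tb_2^2)$.
\end{lemma}

The last lemma is a standard perturbation bound, close to those used in~\cite{gpv,mbgd}.

\begin{lemma}\label{lem:lin}
Let $\Xb=\Ab^{-1}+\Eb$, $a\ge\nrm{\Ab^{-1}}$, $\eta=\be_{\Ab}(\Xb)$ and $\theta=\nrm{\Ab\Eb\Ab}$. If $a\theta<1$, then $\eta\le\theta/(1-a\theta)$. If $a\eta<1$, then $\theta\le\eta/(1-a\eta)$.
\end{lemma}

Short proofs of Lemmas~\ref{lem:interp} and~\ref{lem:lin} are in Appendices~\ref{app:interp} and~\ref{app:lin}.

\section{Our Bounds}\label{sec:bounds}

We begin with the upper bound, so that the exact results can be stated directly after the lower bound.

\subsection{Upper Bound}

\subsubsection{Assumptions}\label{sec:upperassume}
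Let $d\ge2$ be even, let $\kappa(\Ab)\le\kappa$, and let $\Xb=\Ab^{-1}+\Eb$, with $\epsilon_1=\fe_{\Ab}(\Xb)$ and $\eta=\be_{\Ab}(\Xb)$. Consider invertible matrices
\[
\Bb_0=\Ab,\qquad \Bb_t=\Bb_{t-1}+\Ub_t\Vb_t^T,\qquad \Ub_t,\Vb_t\in\R^{n\times k_t},\qquad t=1,2,\dots
\]
Nothing is assumed about the size of the updates or the conditioning of $\Bb_t$ for $t\ge1$.

\subsubsection{The bound}

\begin{theorem}\label{thm:upper}
Under the assumptions of Section~\ref{sec:upperassume} there are matrices $\Yb_0=\Xb,\Yb_1,\Yb_2,\dots$, where $\Yb_t$ does not depend on the updates after step $t$, such that for all $t\ge1$
\[
\rank(\Yb_t-\Yb_{t-1})\le(d+1)k_t\qquad\text{and}\qquad \fe_{\Bb_t}(\Yb_t)\le\zeta_d\,\epsilon_1 .
\]
If $(1+\zeta_d)\,\eta\,\nrm{\Ab^{-1}}<1$, then also
\[
\be_{\Bb_t}(\Yb_t)\le\frac{\zeta_d\,\eta}{1-(1+\zeta_d)\,\eta\,\nrm{\Ab^{-1}}}.
\]
The residuals always satisfy $\nrm{\Bb_t\Yb_t-\Ib}\le\zeta_d\nrm{\Ab\Xb-\Ib}$ and $\nrm{\Yb_t\Bb_t-\Ib}\le\zeta_d\nrm{\Xb\Ab-\Ib}$.
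\end{theorem}

These bounds do not involve $t$, $\lambda$ or $\alpha$. For a single update, the idea is to replace $\Eb$ by a matrix $\Fb$ with $\Vb^T\Fb=0$ and $\Fb\Ub=0$. The SMW formula maps $\Ab^{-1}+\Fb$ to $\Yb=\Bb^{-1}+\Fb$. Since $\Bb\Fb=\Ab\Fb$ and $\Fb\Bb=\Fb\Ab$, we have
\begin{equation}\label{eq:clean}
\Bb\Yb-\Ib=\Ab\Fb,\qquad \Yb\Bb-\Ib=\Fb\Ab,\qquad \Yb^{-1}-\Bb=-(\Ib+\Ab\Fb)^{-1}\Ab\Fb\Ab,
\end{equation}
the last whenever $\Ib+\Ab\Fb$ is invertible. The update therefore has no effect on any of the errors. The work lies in finding such an $\Fb$ with $\Fb-\Eb$ of low rank.

\subsubsection{Proof of Theorem~\ref{thm:upper}}
Let $\Sm$ be a positive multiple of $(\Ab^T\Ab)^{1/2}$ with spectrum in $[1/\rho,\rho]$. Let $\Pb_t$ be the orthogonal projector onto the orthogonal complement of the columns of
\[
\Vb_s\quad\text{and}\quad \Sm\,\phi(\Sm)^{-1}\Eb\Ub_s,\qquad s=1,\dots,t.
\]
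Thus $\Pb_0=\Ib$ and $\rank(\Pb_t-\Pb_{t-1})\le2k_t$. Define
\[
\Rb_t=(\Sm\Pb_t\Sm)^{1/2},\qquad
\Pib_t=\Sm^{-1}f(\Rb_t^2)\,\phi(\Sm)^{-1},\qquad
\Fb_t=\Pib_t\Eb,\qquad \Yb_t=\Bb_t^{-1}+\Fb_t .
\]
Since $f(\Sm^2)=\Sm\phi(\Sm)$, we have $\Pib_0=\Ib$ and $\Yb_0=\Xb$.

We first bound the rank. By eqn.~(\ref{eq:cone}) and the resolvent identity,
\[
f(\Rb_t^2)-f(\Rb_{t-1}^2)=\sum_{l\ \mathrm{odd}}w_l\,p_l\,(\Rb_{t-1}^2+p_l\Ib)^{-1}\,\Sm(\Pb_t-\Pb_{t-1})\Sm\,(\Rb_t^2+p_l\Ib)^{-1}.
\]
There are $d/2$ terms, each of rank at most $2k_t$, so $\rank(\Fb_t-\Fb_{t-1})\le dk_t$. Adding $\rank(\Bb_t^{-1}-\Bb_{t-1}^{-1})\le k_t$ gives the rank bound.

Next, write $f(y)=y\,q(y)$ with $q(y)=\sum_{l\ \mathrm{odd}}w_l/(y+p_l)$. Then
\[
\Pib_t=\Pb_t\Sm\,q(\Rb_t^2)\,\phi(\Sm)^{-1}=\Sm^{-1}q(\Rb_t^2)\,\Sm\Pb_t\Sm\,\phi(\Sm)^{-1}.
\]
For $s\le t$, the first expression gives $\Vb_s^T\Fb_t=0$ and the second gives $\Fb_t\Ub_s=0$. Hence eqn.~(\ref{eq:clean}) holds for $\Bb_t$, $\Yb_t$ and $\Fb_t$.

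We now bound $\Pib_t$ in two norms. The nonzero eigenvalues of $\Rb_t^2$ are those of $\Pb_t\Sm^2\Pb_t$, so the spectrum of $\Rb_t$ lies in $\{0\}\cup[1/\rho,\rho]$. Lemma~\ref{lem:zolo} gives $\nrm{\phi(\Rb_t)}\le\zeta_d$ and $\nrm{\phi(\Sm)^{-1}}\le1$. Also $\nrm{\Sm^{-1}\Rb_t}^2=\nrm{\Rb_t\Sm^{-1}}^2=\nrm{\Pb_t}\le1$. We have the factorizations
\[
\Pib_t=(\Sm^{-1}\Rb_t)\,\phi(\Rb_t)\,\phi(\Sm)^{-1},\qquad
\Sm\Pib_t\Sm^{-1}=\phi(\Rb_t)\,(\Rb_t\Sm^{-1})\,\phi(\Sm)^{-1}.
\]
Since $\Ab\Sm^{-1}$ is a multiple of an orthogonal matrix, they imply
\[
\nrm{\Pib_t}\le\zeta_d,\qquad \nrm{\Ab\Pib_t\Ab^{-1}}\le\zeta_d .
\]
Therefore the norms of $\Fb_t$, $\Ab\Fb_t$, $\Fb_t\Ab$ and $\Ab\Fb_t\Ab$ are at most $\zeta_d$ times those of $\Eb$, $\Ab\Eb$, $\Eb\Ab$ and $\Ab\Eb\Ab$, respectively. This proves the forward and residual bounds.

Finally, let $a=\nrm{\Ab^{-1}}$ and $\theta=\nrm{\Ab\Fb_t\Ab}$. Lemma~\ref{lem:lin} gives $\theta\le\zeta_d\eta/(1-a\eta)$, so $\nrm{\Ab\Fb_t}\le a\theta<1$. By eqn.~(\ref{eq:clean}),
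\[
\be_{\Bb_t}(\Yb_t)\le\frac{\theta}{1-a\theta}\le\frac{\zeta_d\,\eta}{1-(1+\zeta_d)a\eta}.
\]
This completes the proof.\qed

\subsection{Lower Bound}

\subsubsection{Assumptions}\label{sec:lowerassume}
Let $\kappa>1$ and let $k,d\ge1$ be integers. Let $0<c<\zeta_d$ if $d\ge2$, and let $c>0$ be arbitrary if $d=1$. The new approximate inverse $\Yb$ may depend on $\Ab,\Ub,\Vb,\Xb$ in any way.

\subsubsection{The bound}

\begin{theorem}\label{thm:lower}
Under the assumptions of Section~\ref{sec:lowerassume}, let $n=2(d+1)k$. There are a positive diagonal matrix $\Ab\in\R^{n\times n}$ with $\kappa(\Ab)=\kappa$ and matrices $\Ub,\Vb\in\R^{n\times k}$ of full column rank with $\Ib+\Vb^T\Ab^{-1}\Ub=\Ib$ for which the following holds. For every sufficiently small $\epsilon>0$ there is an $\Xb$ with $\fe_{\Ab}(\Xb)=\be_{\Ab}(\Xb)=\epsilon$ such that every $\Yb$ with $\rank(\Yb-\Xb)<(d+2)k$ satisfies
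\[
\max\{\fe_{\Bb}(\Yb),\be_{\Bb}(\Yb)\}>c\,\epsilon,\qquad\text{where }\Bb=\Ab+\Ub\Vb^T .
\]
\end{theorem}

The exact capacitance matrix in this example is the identity, so its conditioning is not the cause of the loss. We record three consequences before giving the proof.

\begin{corollary}\label{cor:exact}
If $r<3k$, then $\Gamma(\kappa,k,r)=\infty$. Otherwise let $d=\lfloor r/k\rfloor-1$. Then $\Gamma(\kappa,k,r)=\zeta_d$ if $d$ is even, and $\zeta_d\le\Gamma(\kappa,k,r)\le\zeta_{d-1}$ if $d$ is odd.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:lower} with $d=1$. For the others, note that $(d+1)k\le r<(d+2)k$. Theorem~\ref{thm:lower} gives the lower bounds. Theorem~\ref{thm:upper}, applied with the even number among $d$ and $d-1$, gives the upper bounds, because $\eta\to0$ as $\Xb\to\Ab^{-1}$.
\end{proof}

\begin{corollary}\label{cor:rank}
For $c>1$, let $r^*$ be the least $r$ with $\Gamma(\kappa,k,r)\le c$, and let $D(c)=\mu(1/\kappa)/\mu(1/c)$. Then
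\[
k\bigl(\lceil D(c)\rceil+1\bigr)\le r^*\le k\bigl(\lceil D(c)\rceil+2\bigr),
\]
and
\[
\frac2{\pi^2}\ln\kappa\,\ln\frac{c+1}{c-1}<D(c)<\frac2{\pi^2}\ln(4\kappa)\,\ln\frac{4(c+1)}{c-1}.
\]
\end{corollary}
\begin{proof}
By eqn.~(\ref{eq:zeta}), $\zeta_d\le c$ if and only if $d\ge D(c)$. One of $\lceil D(c)\rceil$ and $\lceil D(c)\rceil+1$ is even and at least two, so Corollary~\ref{cor:exact} gives the bounds on $r^*$. The last identity of eqn.~(\ref{eq:mu}) gives $D(c)=\frac2{\pi^2}\mu(\frac1\kappa)\mu(\frac{c-1}{c+1})$, and the first part of eqn.~(\ref{eq:mu}) bounds both factors.
\end{proof}

Setting $c=1+\delta$ gives eqn.~(\ref{eq:rank}). The next corollary shows what it takes to extend the small-update bounds of~\cite{mbgd} to updates of every size.

\begin{corollary}
If $\Ab$ and $\Bb=\Ab+\Ub\Vb^T$ are invertible and $\epsilon_1\nrm{\Ab}\le1/2$, then some $\Yb$ with $\rank(\Yb-\Xb)\le3k$ satisfies both inequalities of eqn.~(\ref{eq:mbgd}). This is false for rank $3k-1$, even for arbitrarily small $\epsilon_1$ and with any absolute constants in place of $12$ and $2$.
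\end{corollary}
\begin{proof}
Let $\Eb=\Xb-\Ab^{-1}$, and let $\Pb$ be the orthogonal projector onto the orthogonal complement of the columns of $\Vb$ and $\Eb\Ub$. Take $\Fb=\Pb\Eb$ and $\Yb=\Bb^{-1}+\Fb$. Then $\rank(\Yb-\Xb)\le3k$ and $\nrm{\Fb}\le\epsilon_1$, and eqn.~(\ref{eq:clean}) gives the backward bound. The second claim is Theorem~\ref{thm:lower} with $d=1$ and $\kappa=2$, since the matrix constructed below has $\nrm{\Ab}^2=\kappa$ for every $c$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}
Heinz's inequality bounds $\nrm{\Tb_1^{1/2}\Hb\Tb_2^{-1/2}}$ by the larger of $\nrm{\Hb}$ and $\nrm{\Tb_1\Hb\Tb_2^{-1}}$. The main step is to gain a factor $\sqrt{\zeta_d}$ when the two spectra lie at nodes of opposite parity.

\begin{lemma}\label{lem:heinz}
Let $\Tb_1,\Tb_2$ be symmetric. Suppose that all eigenvalues of one of them are odd nodes and all eigenvalues of the other are even nodes. Let $\gamma=\max\{\nrm{\Hb},\nrm{\Tb_1\Hb\Tb_2^{-1}}\}$. Then
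\[
\nrm{\Tb_1^{1/2}\Hb\Tb_2^{-1/2}}\le\gamma/\sqrt{\zeta_d}.
\]
If in addition $\Tb_2\preceq\Tb_1$ and $\Hb-\Ib$ is singular, then $\gamma\ge\sqrt{\zeta_d}$.
\end{lemma}
\begin{proof}
If $\Tb_1$ has the odd nodes, then $f(\Tb_1^2)=\zeta_d\Tb_1$ and $f(\Tb_2^2)=\Tb_2$. If $\Tb_1$ has the even nodes, then $g(\Tb_1^2)=\Tb_1$ and $g(\Tb_2^2)=\Tb_2/\zeta_d$. In both cases Lemma~\ref{lem:interp} gives $\zeta_d\Hb^T\Tb_1\Hb\preceq\gamma^2\Tb_2$, which is the first claim. For the second, take $\xb\ne0$ with $\Hb\xb=\xb$. Then $\zeta_d\,\xb^T\Tb_1\xb\le\gamma^2\xb^T\Tb_2\xb\le\gamma^2\xb^T\Tb_1\xb$.
\end{proof}

Let $m=(d+1)k$ and define
\begin{equation}\label{eq:S}
\Sm_0=\diag(x_l:l\text{ even})\otimes\Ib_k,\qquad
\Sm_1=\diag(x_l:l\text{ odd})\otimes\Ib_k,\qquad
\Sm=\Sm_0\oplus\Sm_1\in\R^{m\times m}.
\end{equation}

\begin{lemma}\label{lem:core}
There are $\Ub_0,\Vb_0\in\R^{m\times k}$ with orthonormal columns such that the following holds. If $\Vb_0^T\Gb=0$, $\Gb\Ub_0=0$ and $\Gb-\Ib$ is singular, then $d\ge2$ and
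\[
\max\{\nrm{\Gb},\nrm{\Sm\Gb\Sm^{-1}}\}\ge\zeta_d .
\]
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:interlace}(a) twice. Let $\mathbf v$ be the vector for $\diag(x_l^2:l\text{ even})$, where the prescribed eigenvalues are the squares of the odd nodes lying between consecutive even nodes. Let $\mathbf u$ be the vector for $\diag(x_l^{-2}:l\text{ odd})$, where the prescribed eigenvalues are the inverse squares of the even nodes lying between consecutive odd nodes. Set
\[
\Vb_0=\begin{pmatrix}\mathbf v\otimes\Ib_k\\0\end{pmatrix},\qquad
\Ub_0=\begin{pmatrix}0\\\mathbf u\otimes\Ib_k\end{pmatrix}.
\]
Let the columns of $\Qb_1$ and $\Qb_2$ be orthonormal bases of the null spaces of $\Vb_0^T$ and $\Ub_0^T$, and put
\[
\Tb_1=(\Qb_1^T\Sm^2\Qb_1)^{1/2},\qquad \Tb_2=(\Qb_2^T\Sm^{-2}\Qb_2)^{-1/2}.
\]
The first compression leaves the block $\Sm_1$ intact and moves the eigenvalues of the block $\Sm_0$ to odd nodes. So all eigenvalues of $\Tb_1$ are odd nodes. In the same way, all eigenvalues of $\Tb_2$ are even nodes. By construction, $\Ob_1=\Sm\Qb_1\Tb_1^{-1}$ and $\Ob_2=\Sm^{-1}\Qb_2\Tb_2$ have orthonormal columns.

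Let $\gamma=\max\{\nrm{\Gb},\nrm{\Sm\Gb\Sm^{-1}}\}$. The two constraints on $\Gb$ say that $\Gb=\Qb_1\Hb\Qb_2^T$ for some $\Hb$. Then $\Sm\Gb\Sm^{-1}=\Ob_1(\Tb_1\Hb\Tb_2^{-1})\Ob_2^T$, so
\[
\max\{\nrm{\Hb},\nrm{\Tb_1\Hb\Tb_2^{-1}}\}=\gamma .
\]
The matrix $\Cb=\Qb_2^T\Qb_1$ satisfies $\Tb_2\Cb\Tb_1^{-1}=\Ob_2^T\Ob_1$, so
\[
\max\{\nrm{\Cb},\nrm{\Tb_2\Cb\Tb_1^{-1}}\}\le1 .
\]
The matrices $\Gb$ and $\Hb\Cb$ have the same nonzero eigenvalues, so $1$ is an eigenvalue of $\Hb\Cb$. This is impossible for $d=1$, because the two null spaces are then orthogonal and $\Cb=0$. For $d\ge2$, we apply Lemma~\ref{lem:heinz} to both $\Hb$ and $\Cb$:
\[
1\le\nrm{\Tb_1^{1/2}\Hb\Cb\Tb_1^{-1/2}}
\le\nrm{\Tb_1^{1/2}\Hb\Tb_2^{-1/2}}\,\nrm{\Tb_2^{1/2}\Cb\Tb_1^{-1/2}}\le\gamma/\zeta_d .\qedhere
\]
\end{proof}

We now construct one update that imposes both constraints of Lemma~\ref{lem:core}. For $\lambda,\epsilon>0$ let
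\[
\Ab=\begin{pmatrix}\Sm&0\\0&\Sm^{-1}\end{pmatrix},\qquad
\Ub=\lambda\begin{pmatrix}0\\\Ub_0\end{pmatrix},\qquad
\Vb=\begin{pmatrix}\Vb_0\\0\end{pmatrix},\qquad
\Xb=\begin{pmatrix}\Sm^{-1}&\epsilon\Ib\\0&\Sm\end{pmatrix}.
\]
Then $\kappa(\Ab)=\nrm{\Ab}^2=\kappa$ and $\Vb^T\Ab^{-1}\Ub=0$. With $\Nb=\lambda\Ub_0\Vb_0^T$, we have
\[
\Bb=\begin{pmatrix}\Sm&0\\\Nb&\Sm^{-1}\end{pmatrix},\qquad
\Bb^{-1}=\begin{pmatrix}\Sm^{-1}&0\\-\Sm\Nb\Sm^{-1}&\Sm\end{pmatrix},\qquad
\Xb^{-1}=\begin{pmatrix}\Sm&-\epsilon\Ib\\0&\Sm^{-1}\end{pmatrix}.
\]
In particular $\fe_{\Ab}(\Xb)=\be_{\Ab}(\Xb)=\epsilon$.

Suppose that the conclusion of the theorem fails for every $\lambda$, and fix $\lambda$. Along some sequence $\epsilon\to0$ there are matrices $\Yb=\Bb^{-1}+\epsilon\Fb^\epsilon$ with $\rank(\Yb-\Xb)<m+k$ and both errors at most $c\epsilon$. Since $\nrm{\Fb^\epsilon}\le c$, we may assume that $\Fb^\epsilon$ converges to a matrix $\Fb$. Lemma~\ref{lem:lin}, applied to $\Bb$ and $\Yb$, gives in the limit
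\begin{equation}\label{eq:limit}
\nrm{\Fb}\le c,\qquad \nrm{\Bb\Fb\Bb}\le c .
\end{equation}
Multiply the first block row and the second block column of $\Yb-\Xb$ by $\epsilon^{-1/2}$. This preserves the rank and produces
\[
\begin{pmatrix}\epsilon^{1/2}\Fb^\epsilon_{11}&\Fb^\epsilon_{12}-\Ib\\ \epsilon\Fb^\epsilon_{21}-\Sm\Nb\Sm^{-1}&\epsilon^{1/2}\Fb^\epsilon_{22}\end{pmatrix}
\longrightarrow
\begin{pmatrix}0&\Fb_{12}-\Ib\\-\Sm\Nb\Sm^{-1}&0\end{pmatrix}.
\]
Rank cannot increase in a limit, and $\rank\Nb=k$. Hence $\rank(\Fb_{12}-\Ib)<m$, so $\Fb_{12}-\Ib$ is singular.

Three of the blocks of $\Bb\Fb\Bb$ are
\begin{align*}
(\Bb\Fb\Bb)_{12}&=\Sm\Fb_{12}\Sm^{-1},\\
(\Bb\Fb\Bb)_{11}&=\Sm\Fb_{11}\Sm+\Sm\Fb_{12}\Nb,\\
(\Bb\Fb\Bb)_{22}&=\Nb\Fb_{12}\Sm^{-1}+\Sm^{-1}\Fb_{22}\Sm^{-1}.
\end{align*}
By eqn.~(\ref{eq:limit}) we get $\nrm{\Fb_{12}}\le c$, $\nrm{\Sm\Fb_{12}\Sm^{-1}}\le c$, and
\[
\nrm{\Sm\Fb_{12}\Ub_0}\le\frac{c(1+\kappa)}\lambda,\qquad
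\nrm{\Vb_0^T\Fb_{12}\Sm^{-1}}\le\frac{c(1+\kappa)}\lambda .
\]
Now let $\lambda\to\infty$ along a sequence for which $\Fb_{12}$ converges, and call the limit $\Gb$. Then $\Vb_0^T\Gb=0$, $\Gb\Ub_0=0$, the matrix $\Gb-\Ib$ is singular, and $\max\{\nrm{\Gb},\nrm{\Sm\Gb\Sm^{-1}}\}\le c$. This contradicts Lemma~\ref{lem:core} and the choice of $c$.\qed

\subsection{Lower Bound for Positive Definite Matrices}

The preceding example has a large update, and it gives no explicit range for $\epsilon$. The next one has neither drawback.

\subsubsection{Assumptions}\label{sec:spdassume}
Let $d$ be odd and $n=(d+1)k$. Let $\Sm_0$ be as in eqn.~(\ref{eq:S}), so that it has order $n/2$. By Lemma~\ref{lem:interlace}(b) there is a vector $\mathbf w$ such that, with $\Wb=\mathbf w\otimes\Ib_k$, the eigenvalues of $\Sm_0+\Wb\Wb^T$ are the odd nodes. Let
\[
\Ab=\Sm_0\oplus\Sm_0^{-1},\qquad
\Bb=(\Sm_0+\Wb\Wb^T)\oplus\Sm_0^{-1},\qquad
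\Jb=\begin{pmatrix}0&\Ib\\\Ib&0\end{pmatrix},\qquad
\Xb=\Ab^{-1}+\epsilon\Jb,
\]
where $0<\epsilon<1/\rho$. The matrices $\Ab,\Bb,\Xb$ are positive definite, and $\Bb-\Ab$ is positive semidefinite of rank $k$. Moreover $\nrm{\Ab}=\nrm{\Bb}=\nrm{\Ab^{-1}}=\rho$ and $\nrm{\Bb^{-1}}\le\rho$.

\subsubsection{The bound}

\begin{theorem}\label{thm:spd}
Under the assumptions of Section~\ref{sec:spdassume}, $\fe_{\Ab}(\Xb)=\epsilon$ and $\be_{\Ab}(\Xb)\le\epsilon/(1-\rho\epsilon)$. Every $\Yb$, symmetric or not, with $\rank(\Yb-\Xb)<dk$ satisfies
\[
\max\{\fe_{\Bb}(\Yb),\be_{\Bb}(\Yb)\}\ge\frac{\sqrt{\zeta_d}\;\epsilon}{1+\sqrt{\zeta_d}\,\rho\,\epsilon}.
\]
\end{theorem}

Suppose that rank $r$ achieves amplification $c>1$ on these inputs as $\epsilon\to0$, and let $d$ be the least odd integer exceeding $r/k$. The theorem gives $\zeta_d\le c^2$, so $r\ge k(D(c^2)-2)$. For $c=1+\delta$, this has the same asymptotics as eqn.~(\ref{eq:rank}). Since $\zeta_d>1$, the theorem also shows that avoiding amplification altogether can require rank $n-k$.

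A small change to the example gives a lower bound for the left and right residuals.

\begin{corollary}
Replace the block $\Sm_0^{-1}$ by $\Sm_0$ in both $\Ab$ and $\Bb$, and let $\Xb=(\Ib+\epsilon\Jb)\Ab^{-1}$. Then $\nrm{\Ab\Xb-\Ib}=\nrm{\Xb\Ab-\Ib}=\epsilon$, and every $\Yb$ with $\rank(\Yb-\Xb)<(d+1)k/2$ satisfies
\[
\max\{\nrm{\Bb\Yb-\Ib},\nrm{\Yb\Bb-\Ib}\}\ge\sqrt{\zeta_d}\;\epsilon .
\]
\end{corollary}
\begin{proof}
Now $\Jb$ commutes with $\Ab$, so both residuals of $\Xb$ equal $\epsilon\Jb$. Let $\Tb_1=\Sm_0+\Wb\Wb^T$, $\Tb_2=\Sm_0$ and $\Hb=\Yb_{12}\Sm_0/\epsilon$. The matrix $\Hb-\Ib=(\Yb-\Xb)_{12}\Sm_0/\epsilon$ has order $(d+1)k/2$, so it is singular. The $(1,2)$ blocks of $\Yb\Bb-\Ib$ and $\Bb\Yb-\Ib$ are $\epsilon\Hb$ and $\epsilon\Tb_1\Hb\Tb_2^{-1}$. The second claim of Lemma~\ref{lem:heinz} completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:spd}}
We have $\Ab\Jb\Ab=\Jb$, so the claims about $\Xb$ follow from Lemma~\ref{lem:lin}.

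Since $d$ is odd and $x_lx_{d-l}=1$, taking reciprocals exchanges even and odd nodes. Hence all eigenvalues of $\Tb_1=\Bb$ are odd nodes, and all eigenvalues of $\Tb_2=\Jb\Bb^{-1}\Jb$ are even nodes. From $\Ab\preceq\Bb$ we get
\[
\Tb_2\preceq\Jb\Ab^{-1}\Jb=\Ab\preceq\Tb_1 .
\]
Let $\Fb=\Yb-\Bb^{-1}$ and $\Hb=\Fb\Jb/\epsilon$. The matrix
\[
\epsilon(\Hb-\Ib)\Jb=\Fb-\epsilon\Jb=(\Yb-\Xb)-(\Bb^{-1}-\Ab^{-1})
\]
has rank less than $dk+k=n$, so $\Hb-\Ib$ is singular. Also $\Tb_1\Hb\Tb_2^{-1}=\Bb\Fb\Bb\Jb/\epsilon$. Lemma~\ref{lem:heinz} therefore gives
\[
\max\{\nrm{\Fb},\nrm{\Bb\Fb\Bb}\}\ge\sqrt{\zeta_d}\;\epsilon .
\]
Let $e$ be the larger of the two errors of $\Yb$. If $e\ge1/\rho$, the claimed bound holds trivially. Otherwise, Lemma~\ref{lem:lin} shows that the left-hand side above is at most $e/(1-\rho e)$. Solving for $e$ completes the proof.\qed

\section{Numerical Values}\label{sec:numbers}

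By eqns.~(\ref{eq:mu}) and~(\ref{eq:zeta}), $\zeta_1=\kappa$ and $\zeta_{2d}=(\zeta_d^{1/2}+\zeta_d^{-1/2})/2$. Together with Corollary~\ref{cor:exact}, this recursion gives the following rounded values of $\Gamma(\kappa,k,r)$, for every $k$.

\begin{center}
\begin{tabular}{l|cccccc}
 & $r<3k$ & $r=3k$ & $r=5k$ & $r=9k$ & $r=17k$ & $r=33k$\\\hline
$\kappa=10^4$ & $\infty$ & $50.0$ & $3.61$ & $1.213$ & $1.005$ & $1.000003$\\
$\kappa=10^8$ & $\infty$ & $5000$ & $35.4$ & $3.057$ & $1.160$ & $1.003$\\
$\kappa=10^{16}$ & $\infty$ & $5\cdot10^7$ & $3536$ & $29.74$ & $2.818$ & $1.137$
\end{tabular}
\end{center}

For instance, suppose that a matrix with condition number $10^8$ receives a rank-one update. In the worst case, every rank-three correction multiplies one of the two errors by about $5000$. A rank-nine correction can always keep both factors near three, provided the initial errors are small.

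\section{Future Work}\label{sec:future}

Several questions remain. First, for odd $d\ge3$, Corollary~\ref{cor:exact} only places $\Gamma$ between $\zeta_d$ and $\zeta_{d-1}$. Closing this gap would remove the additive uncertainty of $k$ in Corollary~\ref{cor:rank}. For positive definite $\Ab$ and $\Bb$ that both have condition number at most $\kappa$, we know the asymptotic rank in eqn.~(\ref{eq:rank}) but not the exact amplification.

Second, our lower bounds use specially chosen errors. The experiments in~\cite{mbgd} use Gaussian errors, for which a much smaller rank may be enough.

Finally, the correction in Theorem~\ref{thm:upper} requires exact operations with $\Ab$ and with shifts of $\Ab^T\Ab$. It would be useful for inverse maintenance~\cite{gpv} to know whether a comparable correction can be computed from $\Xb$, in finite precision, at a cost close to that of one SMW update.

\appendix

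\section{Proof of eqn.~(\ref{eq:cone})}\label{app:cone}
The rational functions $f(y)/y$ and $g(y)/y=1/f(y)$ have simple poles and finite nonnegative limits at infinity. It suffices to check that their residues are positive.

The poles of $f(y)/y$ are the points $-p_l$ with $l$ odd. The residue at $-p_l$ is
\[
C\prod_{j\ \mathrm{even},\,j\ge2}(p_j-p_l)\Big/\prod_{j\ \mathrm{odd},\,j\ne l}(p_j-p_l).
\]
Each product has $(l-1)/2$ negative factors, so the residue is positive. When $d$ is even, $f(y)/y$ vanishes at infinity, so $w=0$.

The poles of $1/f(y)$ are the points $-p_l$ with $l$ even. The residue at $-p_l$ is
\[
C^{-1}\prod_{j\ \mathrm{odd}}(p_j-p_l)\Big/\prod_{j\ \mathrm{even},\,j\ne l}(p_j-p_l).
\]
Each product has $l/2$ negative factors, so this residue is positive as well.

\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}
It suffices to treat each term of eqn.~(\ref{eq:cone}). For $h(y)=1$ and $h(y)=y$, the claim follows from the definition of $\gamma$. Let $h(y)=y/(y+p)$ with $p>0$. Diagonalizing a positive definite $\Tb$ shows that
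\[
\xb^Th(\Tb^2)\xb=\min_{\zb}\bigl(\nrm{\xb-\zb}^2+p^{-1}\nrm{\Tb\zb}^2\bigr).
\]
Hence, for every $\zb$,
\[
(\Hb\xb)^Th(\Tb_1^2)(\Hb\xb)\le\nrm{\Hb(\xb-\zb)}^2+p^{-1}\nrm{\Tb_1\Hb\zb}^2
\le\gamma^2\bigl(\nrm{\xb-\zb}^2+p^{-1}\nrm{\Tb_2\zb}^2\bigr).
\]
Minimizing over $\zb$ gives the claim.

\section{Proof of Lemma~\ref{lem:lin}}\label{app:lin}
If $a\theta<1$, then $\nrm{\Ab\Eb}\le a\theta<1$, so $\Ab\Xb=\Ib+\Ab\Eb$ is invertible. The first claim follows from $\Xb^{-1}-\Ab=-(\Ib+\Ab\Eb)^{-1}\Ab\Eb\Ab$. If $a\eta<1$, let $\Db=\Xb^{-1}-\Ab$. The second claim follows from $\Ab\Eb\Ab=-\Ab\Xb\Db=-(\Ib+\Db\Ab^{-1})^{-1}\Db$.

\end{document}
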